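\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ph}{\varphi}
\newcommand{\omu}{\overline{\mu}}

\title{An elementary proof of convergence for the\\ Adaptive Biasing Potential method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Bena\"im and Br\'ehier: the weighted occupation measure of the Adaptive Biasing Potential dynamics on the flat torus converges almost surely to the Gibbs distribution.

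The idea is to observe the process on the time blocks $[n^3,(n+1)^3]$, which are long enough for the noise to average out and short enough for the bias to be nearly constant. Compactness then leaves one stationary equation with a fixed bias, which is solved by Fourier series and an integration by parts. The proof needs no change of time, no limit ODE, no Poisson equation and no ergodic theorem.
\end{abstract}

\section{Introduction}

Let $V$ be a smooth real function on the flat torus $\T^d=(\R/\Z)^d$, and let $\beta>0$. A basic problem of molecular simulation is to estimate averages $\mu_\beta(\ph)=\int\ph\,d\mu_\beta$ under the Gibbs distribution
\[
\mu_\beta(dx)=Z(\beta)^{-1}e^{-\beta V(x)}\,dx,
\qquad Z(\beta)=\int_{\T^d}e^{-\beta V(x)}\,dx.
\]
Time averages along the diffusion $dX^0_t=-\nabla V(X^0_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t$, where $W$ is a standard Brownian motion, have the right limit, but they approach it slowly if $V$ has several deep wells. Adaptive biasing methods fill these wells as the simulation discovers them; see~\cite{LRS} for a survey.

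This note concerns the Adaptive Biasing Potential (ABP) method, which originates in~\cite{Marsili,Dickson}, in the form studied by Bena\"im and Br\'ehier~\cite{BB16}. Let $1\le m<d$, and let $\xi:\T^d\to\T^m$ be a smooth map, the {\it reaction coordinate} (in~\cite{BB16}, the projection on the first $m$ coordinates). Let $K:\T^m\times\T^m\to(0,+\infty)$ be a smooth {\it kernel}. The usual normalization $\int K(z,\zeta)\,dz=1$ will not be needed. The position $X_t\in\T^d$, the {\it weighted occupation measure} $\omu_t\in\cP(\T^d)$ and the {\it bias} $A_t\in\cC^\infty(\T^m)$ evolve according to
\begin{equation}\label{eq:ABP}
\begin{cases}
dX_t=-\nabla\bigl(V-A_t\circ\xi\bigr)(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t,\\[6pt]
\omu_t=\dfrac{\omu_0+\int_0^t e^{-\beta A_r(\xi(X_r))}\delta_{X_r}\,dr}{1+\int_0^t e^{-\beta A_r(\xi(X_r))}\,dr},\\[12pt]
e^{-\beta A_t(z)}=\displaystyle\int_{\T^d}K\bigl(z,\xi(y)\bigr)\,\omu_t(dy),\qquad z\in\T^m.
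\end{cases}
\end{equation}
Here $\cP(\T^d)$ is the space of Borel probability measures, with the topology of weak convergence. The initial conditions $X_0$ and $\omu_0$ are deterministic and arbitrary. They determine $A_0$; prescribing another bias at the single instant $t=0$ would change none of the time integrals.

We prove the following result, which is Theorem~1.1 of~\cite{BB16}.

\begin{theorem}\label{th:main}
With probability one, $\omu_t$ converges to $\mu_\beta$ in $\cP(\T^d)$ as $t\to+\infty$.
\end{theorem}

As in~\cite{BB16}, it follows that the bias converges to a smoothed free energy.

\begin{corollary}\label{cor:bias}
Define $A_\infty$ by $e^{-\beta A_\infty}=\int K(\cdot,\xi(y))\,\mu_\beta(dy)$. With probability one, $A_t\to A_\infty$ in $\cC^p(\T^m)$ for every $p\in\N$.
\end{corollary}

The proof outlined in~\cite{BB16} removes the weights by a random change of time, and then follows the ODE method for self-interacting diffusions of~\cite{BLR}. The closest work to ours, and the simplest complete proof we know of, is the direct argument of~\cite[Section~5.2]{BB19}. There, It\^o's formula is applied to the solution of a Poisson equation in which the bias is a parameter. This requires bounds on the solution, on its gradient and on its variation with the bias, and these rest on ergodicity estimates which are uniform in the bias. Convergence results for other algorithms can be found in~\cite{FJLS} (discrete time, finitely many strata), in~\cite{BBM} (adaptive biasing force) and in~\cite{LLM,BCCHL} (mean-field dynamics).

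The proof below removes the Poisson equation and all the estimates attached to it. It\^o's formula is applied only to the fixed functions $e^{2\pi i k\cdot x}$, and the generator is examined only after passing to the limit, when a single bias is left. The tools are It\^o's formula and isometry, Fourier series, the Arzel\`a--Ascoli theorem and the compactness of $\cP(\T^d)$.

The underlying ideas are classical. Freezing a slow variable on time blocks goes back to Khasminskii's averaging principle~\cite{Khas}. Identifying the limits of occupation measures through the generator is a form of the Krylov--Bogoliubov argument, used by Kurtz~\cite{Kurtz} for averaging and stochastic approximation, and by Lamberton and Pag\`es~\cite{LP} for Euler schemes. That the weights cancel any frozen bias is the key observation of~\cite{BB16}. Our contribution is to combine these ideas into a short and self-contained argument.

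Section~\ref{sec:frozen} treats a frozen bias and is deterministic. Section~\ref{sec:proof} reduces Theorem~\ref{th:main} to that case. Since it relies on compactness, the argument gives no rate of convergence. For the mean-square error, and for non-compact, hypoelliptic and infinite-dimensional dynamics, which lie outside Theorem~\ref{th:main}, we refer to~\cite{BB19}.

\section{Frozen bias and role of the weights}\label{sec:frozen}

We describe a bias $A$ by its weight function $h=e^{-\beta A\circ\xi}$. The diffusion in the potential $V-A\circ\xi$ has generator $\beta^{-1}\cL_h$, where
\begin{equation}\label{eq:L}
\cL_hf=\Delta f-\nabla U\cdot\nabla f=e^{U}\operatorname{div}\bigl(e^{-U}\nabla f\bigr),
\qquad U=\beta V+\log h.
\end{equation}
For $k\in\Z^d$, let $e_k(x)=e^{2\pi i k\cdot x}$. The next proposition says that a stationary measure, once weighted by $h$, is a multiple of $\mu_\beta$, whatever $h$ is. It is a standard fact, and we prove it by the usual elliptic bootstrap, written on Fourier coefficients.

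\begin{proposition}\label{prop:frozen}
Let $h\in\cC^\infty(\T^d)$ be positive, and let $\rho\in\cP(\T^d)$ satisfy $\rho(\cL_he_k)=0$ for all $k\in\Z^d$. Then the measure $h\rho$ is proportional to $\mu_\beta$.
\end{proposition}

\begin{proof}
Expand $\nabla U=\sum_jb_je_j$, with $b_j\in\mathbb{C}^d$. Since $U$ is smooth, $B_p=\sum_j(1+|j|)^p|b_j|$ is finite for every $p\in\N$. The assumption reads
\[
4\pi^2|k|^2\rho(e_k)=-2\pi i\sum_j(k\cdot b_j)\,\rho(e_{k+j}).
\]
For $k\ne0$ we have $1+|k|\le2\pi|k|$, and therefore
\[
(1+|k|)\,|\rho(e_k)|\le\sum_j|b_j|\,|\rho(e_{k+j})|.
\]
Multiply by $(1+|k|)^p$, and use $1+|k|\le(1+|j|)(1+|k+j|)$ on the right. The numbers $N_p=\sup_k(1+|k|)^p|\rho(e_k)|$ thus satisfy $N_{p+1}\le\max(1,B_pN_p)$. As $N_0=1$, they are all finite, so $\rho$ has a smooth density, which we write as $ge^{-U}$.

The Fourier series of $g$ converges in $\cC^2$, so the assumption and~\eqref{eq:L} give
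\[
0=\rho(\cL_hg)=\int_{\T^d}g\operatorname{div}\bigl(e^{-U}\nabla g\bigr)\,dx=-\int_{\T^d}|\nabla g|^2e^{-U}\,dx.
\]
Hence $g$ is constant, and $h\rho=g\,e^{-\beta V}dx$ is proportional to $\mu_\beta$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We first check that the bias is bounded and varies slowly. We then average It\^o's formula over time blocks, and finally pass to the limit.

\subsection{Bounds on the bias}\label{sec:bounds}

Set
\[
h_t=e^{-\beta A_t\circ\xi},\qquad
\theta_t=1+\int_0^th_r(X_r)\,dr,\qquad
\kappa_y=K\bigl(\xi(\cdot),\xi(y)\bigr).
\]
The last line of~\eqref{eq:ABP} says that $h_t=\int\kappa_y\,\omu_t(dy)$ is an average of the functions $\kappa_y$. With $c=\min K>0$ and $C_p=\max_y\|\kappa_y\|_{\cC^p}$, we get
\begin{equation}\label{eq:bounds}
h_t\ge c,\qquad \theta_t\ge1+ct,\qquad \|h_t\|_{\cC^p}\le C_p
\qquad(t\ge0,\ p\in\N).
\end{equation}
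For $0\le s<t$, the second line of~\eqref{eq:ABP} gives $\theta_t(h_t-h_s)=\int_s^th_r(X_r)\,(\kappa_{X_r}-h_s)\,dr$, so that
\begin{equation}\label{eq:slow}
\|h_t-h_s\|_{\cC^1}\le\frac{2C_0C_1}{c}\,\frac{t-s}{t}.
\end{equation}

For completeness, here is why~\eqref{eq:ABP} is well posed. Fix a path of $W$, lift $X$ to $\R^d$, and write $X_t=Y_t+\sqrt{2\beta^{-1}}\,W_t$. The system is then equivalent to the differential equation
\[
\dot Y=-\nabla\bigl(V+\beta^{-1}\log h\bigr)(X),\qquad
\dot\theta=h(X),\qquad
\dot h=\theta^{-1}h(X)\,(\kappa_X-h)
\]
on the open subset $\{\theta>0,\ \min h>0\}$ of $\R^d\times\R\times\cC^2(\T^d)$. The right-hand side is continuous, and locally Lipschitz in $(Y,\theta,h)$, so there is a unique maximal solution. Since $\frac{d}{dt}(\theta h)=h(X)\kappa_X$, the function $h_t$ remains an average of the $\kappa_y$, and~\eqref{eq:bounds} holds. The solution thus has bounded speed and stays away from the boundary of the open set, so it is global. It is adapted, because its restriction to $[0,t]$ is a continuous function of $(W_r)_{r\le t}$.

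\subsection{Averages over time blocks}\label{sec:blocks}

For $n\ge0$, let $t_n=n^3$, $I_n=[t_n,t_{n+1}]$ and $\ell_n=t_{n+1}-t_n$. This choice ensures that $\ell_n/t_n\to0$ and $\sum_n1/\ell_n<\infty$. By the first property and~\eqref{eq:slow}, the bias is asymptotically constant on each block:
\begin{equation}\label{eq:freeze}
\sup_{t\in I_n}\|h_t-h_{t_n}\|_{\cC^1}\underset{n\to+\infty}{\longrightarrow}0.
\end{equation}
The second property takes care of the noise.

\begin{proposition}\label{prop:noise}
With probability one, for all $k\in\Z^d$,
\[
\varepsilon_n(k):=\frac1{\ell_n}\int_{I_n}(\cL_{h_t}e_k)(X_t)\,dt\underset{n\to+\infty}{\longrightarrow}0.
\]
\end{proposition}

\begin{proof}
By It\^o's formula,
\[
\ell_n\varepsilon_n(k)=\beta\bigl(e_k(X_{t_{n+1}})-e_k(X_{t_n})\bigr)-\sqrt{2\beta}\int_{I_n}\nabla e_k(X_t)\cdot dW_t.
\]
Since $|e_k|=1$ and $|\nabla e_k|=2\pi|k|$, It\^o's isometry gives
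\[
\E|\varepsilon_n(k)|^2\le\frac{8\beta^2}{\ell_n^2}+\frac{16\pi^2\beta|k|^2}{\ell_n}.
\]
Thus $\sum_n|\varepsilon_n(k)|^2$ has finite expectation, and is almost surely finite. As $\Z^d$ is countable, this holds for all $k$ simultaneously.
\end{proof}

\subsection{Passage to the limit and end of the proof}\label{sec:end}

Fix a trajectory for which the conclusion of Proposition~\ref{prop:noise} holds. The rest of the argument is deterministic. It suffices to show that $\omu_t(\ph)\to0$ for every continuous $\ph:\T^d\to\R$ with $\mu_\beta(\ph)=0$. Given such a $\ph$, define
\[
\rho_n=\frac1{\ell_n}\int_{I_n}\delta_{X_t}\,dt\in\cP(\T^d),
\qquad
a_n=\frac1{\ell_n}\int_{I_n}h_t(X_t)\,\ph(X_t)\,dt.
\]

We claim that the bounded sequence $(a_n)$ tends to $0$. Let $a$ be one of its limit points. By the compactness of $\cP(\T^d)$, and by~\eqref{eq:bounds} and the Arzel\`a--Ascoli theorem, there is a subsequence along which
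\[
a_n\to a,\qquad \rho_n\to\rho\ \text{ in }\cP(\T^d),\qquad h_{t_n}\to h\ \text{ in every }\cC^p(\T^d).
\]
In particular $h$ is smooth and $h\ge c$. Along this subsequence, \eqref{eq:freeze} shows that $h_t-h$ and $\nabla\log h_t-\nabla\log h$ tend to $0$ uniformly on $I_n\times\T^d$. Replacing $h_t$ by $h$ in the definitions of $\varepsilon_n(k)$ and $a_n$ therefore does not change their limits:
\[
0=\lim\varepsilon_n(k)=\lim\rho_n(\cL_he_k)=\rho(\cL_he_k)\quad\text{for all }k\in\Z^d,
\]
\[
a=\lim\rho_n(h\ph)=\rho(h\ph).
\]
By the first line and Proposition~\ref{prop:frozen}, $h\rho$ is proportional to $\mu_\beta$. By the second, $a$ is then a multiple of $\mu_\beta(\ph)=0$. This proves the claim.

Finally, for $N\ge1$ and $t\in I_N$, the definition of $\omu_t$ and~\eqref{eq:bounds} give
\[
|\omu_t(\ph)|\le\frac{1}{c\,t_N}\sum_{n<N}\ell_n|a_n|+\frac{1+C_0\ell_N}{c\,t_N}\,\|\ph\|_\infty.
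\]
As $N\to+\infty$, the first term tends to $0$ by Ces\`aro's lemma, since $\sum_{n<N}\ell_n=t_N$. The second tends to $0$ because $\ell_N/t_N\to0$. Theorem~\ref{th:main} is proved.\qed

\medskip

To obtain Corollary~\ref{cor:bias}, note that $\omu_t\to\mu_\beta$ implies $e^{-\beta A_t}\to e^{-\beta A_\infty}$ pointwise. Being averages of the functions $K(\cdot,\zeta)$, the functions $e^{-\beta A_t}$ are bounded below by $c$ and bounded in every $\cC^p(\T^m)$. By the Arzel\`a--Ascoli theorem they converge in every $\cC^p(\T^m)$, and so do their logarithms.\qed

\begin{thebibliography}{99}

\bibitem{BB16}
M.~Bena\"im and C.-E.~Br\'ehier,
Convergence of adaptive biasing potential methods for diffusions,
{\it C. R. Acad. Sci. Paris, Ser. I} 354 (2016), 842--846. arXiv:1603.08088.

\bibitem{BB19}
M.~Bena\"im and C.-E.~Br\'ehier,
Convergence analysis of Adaptive Biasing Potential methods for diffusion processes,
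{\it Commun. Math. Sci.} 17 (2019), 81--130. arXiv:1707.04880 (section numbers refer to the arXiv text).

\bibitem{BBM}
M.~Bena\"im, C.-E.~Br\'ehier and P.~Monmarch\'e,
Analysis of an Adaptive Biasing Force method based on self-interacting dynamics,
{\it Electron. J. Probab.} 25 (2020), no.~88, 1--28.

\bibitem{BLR}
M.~Bena\"im, M.~Ledoux and O.~Raimond,
Self-interacting diffusions,
{\it Probab. Theory Related Fields} 122 (2002), 1--41.

\bibitem{BCCHL}
N.~Blassel, L.~Carillo, A.~Coatantiec, J.-B.~Himbert and T.~Leli\`evre,
Entropy dissipation and exponential convergence for adaptive biasing dynamics,
preprint (2026). arXiv:2612.26619.

\bibitem{Dickson}
B.~M.~Dickson, F.~Legoll, T.~Leli\`evre, G.~Stoltz and P.~Fleurat-Lessard,
Free energy calculations: an efficient adaptive biasing potential method,
{\it J. Phys. Chem. B} 114 (2010), 5823--5830.

\bibitem{FJLS}
G.~Fort, B.~Jourdain, T.~Leli\`evre and G.~Stoltz,
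Self-healing umbrella sampling: convergence and efficiency,
{\it Stat. Comput.} 27 (2017), 147--168. arXiv:1410.2109.

\bibitem{Khas}
R.~Z.~Khasminskii,
On the principle of averaging the It\^o's stochastic differential equations,
{\it Kybernetika} 4 (1968), 260--279.

\bibitem{Kurtz}
T.~G.~Kurtz,
Averaging for martingale problems and stochastic approximation,
in {\it Applied Stochastic Analysis}, Lecture Notes in Control and Inform. Sci. 177, Springer, 1992, 186--209.

\bibitem{LP}
D.~Lamberton and G.~Pag\`es,
Recursive computation of the invariant distribution of a diffusion,
{\it Bernoulli} 8 (2002), 367--405.

\bibitem{LLM}
T.~Leli\`evre, X.~Lin and P.~Monmarch\'e,
Convergence rates for an Adaptive Biasing Potential scheme from a Wasserstein optimization perspective,
{\it Nonlinearity} 39 (2026). arXiv:2501.17979.

\bibitem{LRS}
T.~Leli\`evre, M.~Rousset and G.~Stoltz,
{\it Free Energy Computations: A Mathematical Perspective},
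Imperial College Press, 2010.

\bibitem{Marsili}
S.~Marsili, A.~Barducci, R.~Chelli, P.~Procacci and V.~Schettino,
Self-healing umbrella sampling: a non-equilibrium approach for quantitative free energy calculations,
{\it J. Phys. Chem. B} 110 (2006), 14011--14013.

\end{thebibliography}

\end{document}
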